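# Exact Conditions and Optimal Growth for Global Error Bounds of Convex Conic Systems under Slater's Condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhang proved that a convex conic system satisfying Slater's condition has a global Lipschitzian error bound if its feasible set is bounded or has a recession direction interior to the cone. We replace these two hypotheses by a necessary and sufficient condition, valid for arbitrary closed convex cones, and we determine what remains true when it fails. Under Slater's condition and for $0\le\alpha<1$, a global Lipschitzian error bound with weight $(1+\|z\|)^\alpha$ holds if and only if the homogeneous recession system has a Hölderian error bound of exponent $1-\alpha$. Under the same condition, the classical weight $1+\|z\|$ can always be lowered to $o(\|z\|)$, and in general no further. For strictly feasible linear matrix inequalities of order $n$ the best universal weight is $(1+\|z\|)^{1-2^{1-n}}$. Without Slater's condition we characterize the unweighted bound by two homogeneous systems. This criterion reduces to a tangent cone test at two points for amenable cones, and for no other cones is that test always valid.

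**Key words:** Error bound, convex conic systems, recession cone, amenable cone, LMIs.

**AMS subject classification:** 52A20, 90C22, 90C25, 90C31.

## 1 Introduction

An error bound estimates the distance from a point to a feasible set by the amount by which the point violates the constraints. Hoffman [5] showed that for linear systems the first quantity is at most a constant multiple of the second, everywhere in the space. We study how much of this survives for the set

$$\mathcal F=(b+\mathcal L)\cap\mathcal K, \tag{1.1}$$

where $\mathcal L\subseteq\mathbb R^n$ is a subspace and $\mathcal K$ is a closed convex cone. The constraint violation is $v(z;\mathcal F)=\operatorname{dist}(z,b+\mathcal L)+\operatorname{dist}(z,\mathcal K)$, and a *global Lipschitzian error bound* is a relation

$$\operatorname{dist}(z,\mathcal F)\le\kappa\,v(z;\mathcal F)\quad\text{for all }z\in\mathbb R^n. \tag{1.2}$$

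Zhang [17, Theorems 2.1 and 2.2] established (1.2) under Slater's condition in two extreme situations: the recession cone $\mathcal D=\mathcal L\cap\mathcal K$ is $\{0\}$, or it meets the interior of $\mathcal K$. The first result is an analogue of a theorem of Robinson [14]. The second was obtained for linear matrix inequalities (LMIs) by Deng and Hu [3]. Between the two extremes (1.2) can fail, and Robinson's argument gives it only with an extra factor $1+\|z\|$.

Later work characterized global error bounds by asymptotic constraint qualifications, or by normal cone estimates that must hold uniformly over the feasible set or over a so-called recession core of it; see [6, 10, 2, 19]. Ng and Yang [9] settled the case of one second order cone. Without Slater's condition, Sturm [16] proved Hölderian error bounds for LMIs on bounded sets, and Lourenço [7] extended his approach to amenable cones. Recently Nishijima, Li and Lourenço [11] gave explicit norm-dependent constants for semidefinite systems.

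In this paper we show that, under Slater's condition, the global behavior is decided by the homogeneous system alone. For every closed convex cone and every $0\le\alpha<1$, the relation

$$\operatorname{dist}(z,\mathcal F)\le\kappa\,(1+\|z\|)^\alpha\,v(z;\mathcal F)\quad\text{for all }z \tag{1.3}$$

holds for some $\kappa$ if and only if

$$\operatorname{dist}(u,\mathcal D)\le c\,\|u\|^\alpha\,v(u;\mathcal D)^{1-\alpha}\quad\text{for all }u \tag{1.4}$$

holds for some $c$. Here $v(u;\mathcal D)=\operatorname{dist}(u,\mathcal L)+\operatorname{dist}(u,\mathcal K)$. Condition (1.4) does not involve $b$, and it needs to be checked only on the unit ball. The case $\alpha=0$ contains both of Zhang's theorems. The case $\alpha>0$ converts any sharp Hölder exponent for the recession system into a sharp global estimate for $\mathcal F$.

The following is assumed everywhere.

**Assumption 1** $\mathcal F\ne\emptyset$.

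In Section 2 we prove the equivalence, for more general weights and for several cones. We then study the growth of the error bound constant, the regions on which the bound holds, and systems without a Slater point. In Section 3 we find all growth exponents of strictly feasible LMIs. Section 4 contains conclusions.

All norms are Euclidean; for matrices this means the Frobenius norm. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and ri denotes the relative interior. The tangent cone of $\mathcal K$ at $x\in\mathcal K$ is $T_{\mathcal K}(x)$. It consists of those $u$ for which $\operatorname{dist}(x+tu,\mathcal K)=o(t)$ as $t\downarrow0$. The letter $c$ stands for positive constants that do not depend on the variable point and may change from line to line.

## 2 Convex conic systems and their recession systems

It costs nothing to allow several shifted cones. Let $\mathcal K_1,\dots,\mathcal K_m$ be closed convex cones, not necessarily pointed or solid, and put

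$$\mathcal F=\bigcap_{i=1}^m(b_i+\mathcal K_i),\qquad v(z;\mathcal F)=\sum_{i=1}^m\operatorname{dist}(z,b_i+\mathcal K_i).$$

The set (1.1) is the case $\mathcal K_1=\mathcal L$, $\mathcal K_2=\mathcal K$, $b_1=b$, $b_2=0$. We attach two homogeneous systems to $\mathcal F$:

$$\mathcal D=\bigcap_{i=1}^m\mathcal K_i,\qquad \hat{\mathcal F}=\bigcap_{i=1}^m\hat{\mathcal K}_i,\quad\text{where }\hat{\mathcal K}_i=\{(x,t)\mid t\ge0,\ x-tb_i\in\mathcal K_i\}.$$

Their violation functions are the corresponding sums of distances. The cone $\mathcal D$ is the recession cone of $\mathcal F$ [15, Section 8]. Thus $s+\mathcal D\subseteq\mathcal F$ for every $s\in\mathcal F$, and the closed convex sets $t(\mathcal F-s)$ decrease to $\mathcal D$ as $t\downarrow0$.

Fix $s\in\mathcal F$ and a positive number $\sigma\ge\sum_i\|s-b_i\|$.

**Lemma 2.1** *For every $u$ we have $v(s+u;\mathcal F)\le v(u;\mathcal D)\le v(s+u;\mathcal F)+\sigma$.*

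**Proof.** The vector $a_i=s-b_i$ belongs to $\mathcal K_i$. Hence

$$\operatorname{dist}(a_i+u,\mathcal K_i)\le\operatorname{dist}(u,\mathcal K_i)\le\operatorname{dist}(a_i+u,\mathcal K_i)+\|a_i\|.$$

Now sum over $i$. □

We use Slater's condition in the following weak form. For (1.1) it holds whenever $b+\mathcal L$ meets $\operatorname{int}\mathcal K$.

**Assumption 2** *Some point of $\mathcal F$ lies in $b_i+\operatorname{ri}\mathcal K_i$ for every $i$ such that $\mathcal K_i$ is not polyhedral.*

Our proofs need only one consequence of it. This is Robinson's estimate with the norm replaced by the distance to the recession cone.

**Assumption 3** *There is $c$ such that $\operatorname{dist}(z,\mathcal F)\le c\,(1+\operatorname{dist}(z,\mathcal D))\,v(z;\mathcal F)$ for all $z$.*

**Lemma 2.2** *If $\hat{\mathcal F}$ has a global Lipschitzian error bound, then Assumption 3 holds. In particular, Assumption 2 implies Assumption 3.*

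**Proof.** Let $(x,t)$ be the projection of $(z,1)$ onto $\hat{\mathcal F}$, and let $\delta$ be the distance between these points. Then

$$\delta\le c\,v((z,1);\hat{\mathcal F})\le c\,v(z;\mathcal F).$$

Since $0\le1+\delta-t\le2\delta$, the point $x'=x+(1+\delta-t)s$ satisfies $(x',1+\delta)\in\hat{\mathcal F}$ and $\|z-x'\|\le\delta(1+2\|s\|)$. For every $d\in\mathcal D$ the point $(x'+\delta d)/(1+\delta)$ lies in $\mathcal F$, and

$$z-\frac{x'+\delta d}{1+\delta}=\frac{(z-x')+\delta(z-d)}{1+\delta}.$$

Therefore $\operatorname{dist}(z,\mathcal F)\le\delta\,(1+2\|s\|+\operatorname{dist}(z,\mathcal D))$, which proves the first assertion.

For the second we use [1, Corollary 3]: finitely many closed convex sets have a Lipschitzian error bound on each bounded set if some common point is in the relative interior of all the non-polyhedral ones. If $\bar x$ is the point in Assumption 2, then $(\bar x,1)$ is such a point for the cones $\hat{\mathcal K}_i$. By homogeneity their error bound is global. □

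The next lemma bounds the error of $\mathcal F$ by that of $\mathcal D$.

**Lemma 2.3** *For $z\in\mathbb R^n$ put $u=(z-s)/(1+\sigma+v(z;\mathcal F))$. Then $v(u;\mathcal D)\le1$ and*

$$\operatorname{dist}(z,\mathcal F)\le(1+\sigma+v(z;\mathcal F))\operatorname{dist}(u,\mathcal D). \tag{2.1}$$

*If Assumption 3 holds, then also*

$$\operatorname{dist}(z,\mathcal F)\le c\,(1+\operatorname{dist}(u,\mathcal D))\,v(z;\mathcal F). \tag{2.2}$$

**Proof.** Lemma 2.1 gives $v(u;\mathcal D)\le1$. Write $v=v(z;\mathcal F)$ and

$$\Delta=\operatorname{dist}(z-s,\mathcal D)=(1+\sigma+v)\operatorname{dist}(u,\mathcal D).$$

Since $s+\mathcal D\subseteq\mathcal F$, we have $\operatorname{dist}(z,\mathcal F)\le\Delta$, which is (2.1). Multiply this by $v$ and add the inequality of Assumption 3 to get

$$(1+v)\operatorname{dist}(z,\mathcal F)\le c\,(1+\|s\|+\Delta)\,v+\Delta v.$$

Dividing by $1+v$ and using $\Delta\le(1+\sigma)(1+v)\operatorname{dist}(u,\mathcal D)$ gives (2.2). □

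In the opposite direction one would like to rescale (1.3) and pass to the limit. For $\alpha>0$ this gives nothing, because the weight tends to infinity. We therefore approach $\mathcal D$ through a sequence of shrinking copies of $\mathcal F-s$ and apply the error bound once at each scale. No regularity assumption is needed here.

**Lemma 2.4** *Let $\varepsilon,t_0>0$ and $v(u;\mathcal D)\le\varepsilon t_0$. Put $q=\sigma/(\sigma+\varepsilon)$ and $t_j=q^jt_0$. There are points $u_0=u,u_1,u_2,\dots$ such that $\|u_j-d\|\le\|u-d\|$ for all $d\in\mathcal D$, and such that the points $z_j=s+u_j/t_j$ satisfy*

$$v(z_j;\mathcal F)\le\varepsilon\quad\text{for all }j,\qquad \operatorname{dist}(u,\mathcal D)\le\sum_{j=0}^\infty t_j\operatorname{dist}(z_j,\mathcal F). \tag{2.3}$$

**Proof.** Let $u_{j+1}$ be the projection of $u_j$ onto $t_j(\mathcal F-s)$. This set contains $\mathcal D$, so the distance to any $d\in\mathcal D$ does not increase. Moreover,

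$$\|u_{j+1}-u_j\|=t_j\operatorname{dist}(z_j,\mathcal F).$$

By Lemma 2.1, $v(z_0;\mathcal F)\le v(u;\mathcal D)/t_0\le\varepsilon$. For $j\ge1$ the point $x=s+u_j/t_{j-1}$ is in $\mathcal F$, and

$$z_j-b_i=q^{-1}(x-b_i)-(q^{-1}-1)(s-b_i).$$

The first term on the right is in $\mathcal K_i$. Hence $v(z_j;\mathcal F)\le(q^{-1}-1)\sigma=\varepsilon$.

If the series in (2.3) diverges, there is nothing left to prove. Otherwise $u_j$ converges. Its limit lies in every $t_j(\mathcal F-s)$, hence in $\mathcal D$, and its distance from $u$ is at most the sum of the series. □

**Definition 2.1** *A nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$ is an* admissible weight *if there is $c$ with $\sum_{k\ge0}2^{-k}\varphi(2^kR)\le c\,\varphi(R)$ for all $R\ge0$.*

For example, $(1+R)^\alpha\log^\beta(e+R)$ is admissible when $0\le\alpha<1$ and $\beta\ge0$. For fixed $a>0$ and $0<q<1$, an admissible weight satisfies

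$$\varphi(a+aR)\le c\,\varphi(R),\qquad\sum_{j\ge0}q^j\varphi(q^{-j}R)\le c\,\varphi(R). \tag{2.4}$$

The first inequality follows from $\varphi\ge1$ if $R\le1$, and from $\varphi(2R)\le c\,\varphi(R)$ if $R\ge1$. For the second, only a bounded number of indices $j$ satisfy $2^{k-1}<q^{-j}\le2^k$ for a given $k$. Each of them contributes at most $2^{1-k}\varphi(2^kR)$.

We can now prove the main result.

**Theorem 2.1** *Let $\varphi$ be an admissible weight and consider the following statements.*

*(a) There is $\kappa$ such that $\operatorname{dist}(z,\mathcal F)\le\kappa\,\varphi(\|z\|)\,v(z;\mathcal F)$ for all $z$.*

*(b) There are $\kappa$ and $\varepsilon>0$ such that $\operatorname{dist}(z,\mathcal F)\le\kappa\,\varphi(\|z\|)$ whenever $v(z;\mathcal F)\le\varepsilon$.*

*(c) There is $\kappa$ such that $\operatorname{dist}(u,\mathcal D)\le\kappa\,\varphi(\|u\|)$ whenever $v(u;\mathcal D)\le1$.*

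*Then (a) implies (b), and (b) is equivalent to (c). Under Assumption 3, and so under Slater's condition, all three are equivalent. In that case (1.3) and (1.4) are equivalent for each $0\le\alpha<1$.*

**Proof.** Clearly (a) implies (b). Assume (b), and let $v(u;\mathcal D)\le1$. Apply Lemma 2.4 with $t_0=1/\varepsilon$. Taking $d=0$ shows $\|u_j\|\le\|u\|$, so $\|z_j\|\le q^{-j}(\|s\|+\varepsilon\|u\|)$. By (2.3) and (2.4),

$$\operatorname{dist}(u,\mathcal D)\le\frac\kappa\varepsilon\sum_{j\ge0}q^j\varphi\big(q^{-j}(\|s\|+\varepsilon\|u\|)\big)\le c\,\varphi(\|u\|).$$

This is (c).

Now assume (c). The point $u$ of Lemma 2.3 satisfies $\operatorname{dist}(u,\mathcal D)\le\kappa\,\varphi(\|z-s\|)\le c\,\varphi(\|z\|)$. Thus (2.1) gives (b), and under Assumption 3 relation (2.2) gives (a).

Finally let $\varphi(R)=(1+R)^\alpha$. Then (1.4) plainly implies (c). Conversely, if $v=v(u;\mathcal D)>0$, then (c) applied to $u/v$ gives $\operatorname{dist}(u,\mathcal D)\le\kappa\,(v+\|u\|)^\alpha v^{1-\alpha}$. Since $v\le m\|u\|$, this yields (1.4). □

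Two consequences are worth noting. First, for fixed cones the bound (a) holds either for all shifts $b_i$ satisfying Slater's condition or for none. Second, weakening the dependence on the violation cannot save any weight. Under Slater's condition, a global bound $\operatorname{dist}(z,\mathcal F)\le\varphi(\|z\|)\rho(v(z;\mathcal F))$ with any $\rho$ bounded near zero implies (b), and hence the Lipschitzian bound (a).

For $\varphi=1$ the constants can be compared explicitly. Let $H(\mathcal F)\in[0,\infty]$ be the least $\kappa$ in (1.2), and define $H(\mathcal D)$ likewise.

**Theorem 2.2** *Let $\mathcal F$ be given by (1.1) with $\mathcal K\ne\mathbb R^n$. Suppose that $s\in b+\mathcal L$ and $B(s,r)\subseteq\mathcal K$ with $r>0$. Then*

$$H(\mathcal D)\le H(\mathcal F)\le1+\frac{\|s\|}{r}\,H(\mathcal D).$$

**Proof.** We may take $b=s$ and $\sigma=\|s\|$. By Lemma 2.1,

$$\operatorname{dist}(u,t(\mathcal F-s))=t\operatorname{dist}(s+u/t,\mathcal F)\le H(\mathcal F)\,v(u;\mathcal D).$$

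The projections of $u$ onto $t(\mathcal F-s)$ are bounded, and their cluster points as $t\downarrow0$ lie in $\mathcal D$. This proves the first inequality.

For the second, let $v=v(z;\mathcal F)>0$ and let $z_l$ be the projection of $z$ onto $b+\mathcal L$. Write $z_l=y+h$ with $y\in\mathcal K$ and $\|h\|\le v$. Put $\theta=v/(r+v)$. For every $d\in\mathcal D$,

$$(1-\theta)z_l+\theta(s+d)=(1-\theta)y+\theta\,(s+(r/v)h)+\theta d\in\mathcal F.$$

Consequently,

$$\operatorname{dist}(z,\mathcal F)\le v+\frac v{r+v}\operatorname{dist}(z-s,\mathcal D). \tag{2.5}$$

By Lemma 2.1 the last distance is at most $H(\mathcal D)(\|s\|+v)$. Since $\mathcal K\neq\mathbb R^n$ we have $r\le\|s\|$, and so $(\|s\|+v)/(r+v)\le\|s\|/r$. □

The first inequality is a standard scaling argument; for recession conditions that are necessary for error bounds, see [2]. The convex combination with a Slater point is Robinson's device [14]. The use of recession directions to handle unbounded solution sets appears in [18, 19].

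Zhang's two theorems follow at once. If $\mathcal F$ is compact, then $\mathcal D=\{0\}$ and $v(\cdot;\mathcal D)$ is positive on the unit sphere, so $H(\mathcal D)<\infty$. Suppose instead that $d\in\mathcal L$ and $B(d,r)\subseteq\mathcal K$. Using (2.5) with $\mathcal F=\mathcal D$, $s=d$, $z=\tau u$ and $\tau\downarrow0$, we get $H(\mathcal D)\le1+\|d\|/r$. Then Theorem 2.2 with $s=b+\lambda d$ and $\lambda\to\infty$ bounds $H(\mathcal F)$ independently of $b$.

Next we ask how fast the constant

$$\kappa(R)=\sup\{\operatorname{dist}(z,\mathcal F)/v(z;\mathcal F)\mid z\notin\mathcal F,\ \|z\|\le R\}$$

can grow, where $\sup\emptyset=0$. Our examples come from one family. Let $g$ be continuous and concave on $[0,\infty)$, with $g(0)=0$, $g(y)>0$ for $y>0$, and $g(y)=o(y)$ as $y\to\infty$. Put

$$\mathcal K_g=\operatorname{cl}\{(x,y,t)\mid y\ge0,\ t>0,\ |x|\le t\,g(y/t)\},\quad\mathcal L=\{t=0\},\quad b=(0,1,1). \tag{2.6}$$

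Then $b\in\operatorname{int}\mathcal K_g$, $\mathcal F=\{(x,y,1)\mid y\ge0,\ |x|\le g(y)\}$ and $\mathcal D=\{(0,y,0)\mid y\ge0\}$.

**Theorem 2.3**

*(i) Under Assumption 3, $\kappa(R)$ is finite and $\kappa(R)=o(R)$ as $R\to\infty$.*

*(ii) If in addition the cones $\mathcal K_i$ are semialgebraic, then $(1+\kappa(R))/R^\alpha$ has a finite positive limit for some rational $\alpha\in[0,1)$. This $\alpha$ is the least exponent in $[0,1)$ for which (1.4) holds. In particular it does not depend on the shifts $b_i$.*

*(iii) For every positive function $\psi(R)=o(R)$ there is a system (1.1) in $\mathbb R^3$ satisfying Slater's condition with $\limsup_{R\to\infty}\kappa(R)/\psi(R)=\infty$.*

**Proof.** (i) Let $W(R)=\max\{\operatorname{dist}(u,\mathcal D)\mid\|u\|\le R,\ v(u;\mathcal D)\le1\}$. By (2.2), $\kappa(R)\le c\,(1+W(R+\|s\|))$. By homogeneity and compactness,

$$W(R)/R=\max\{\operatorname{dist}(u,\mathcal D)\mid\|u\|\le1,\ v(u;\mathcal D)\le1/R\}\to0.$$

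(ii) The functions $1+W$ and $1+\kappa$ are semialgebraic. A positive semialgebraic function is asymptotic at infinity to a positive multiple of a rational power of $R$; see [4]. By (i) both exponents lie in $[0,1)$. They are the least exponents for which (c) and (a) of Theorem 2.1, respectively, hold with a power weight. Hence they are equal, and the claim follows.

(iii) Choose $R_k\ge k$ such that $\psi(R)\le4^{-k}R$ for $R\ge R_k$. Use (2.6) with the 1-Lipschitz function $g(y)=\sum_{k\ge1}2^{-k}\min(y,R_k)$, and let $z_k=(2g(R_k),2R_k,1)$. Then $2R_k\le\|z_k\|\le3R_k$. Also $v(z_k;\mathcal F)\le1$, because $z_k+(0,0,1)\in\mathcal K_g$.

The function $x-g(y)$ is $\sqrt2$-Lipschitz and nonpositive on $\mathcal F$. Its value at $z_k$ is

$$\sum_{j\ge1}2^{-j}\big(2\min(R_k,R_j)-\min(2R_k,R_j)\big)\ge2^{-k}R_k,$$

since all terms are nonnegative. Hence $\kappa(\|z_k\|)\ge2^{-k}\|z_k\|/5\ge2^k\psi(\|z_k\|)/5$. □

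Some restriction on the weight is needed in Theorem 2.1. Take $g(y)=\int_0^yd\tau/\log(e+\tau)$ in (2.6), and let $h(y)=g(y)-yg'(y)$. Then $h$ is nonnegative and increasing, $g(y)\sim y/\log y$ and $h(y)\sim y/\log^2y$. Concavity in $t$ gives $|x|\le g(y)+(t-1)h(y)$ on $\mathcal K_g$.

The projection $(x,y,t)$ of a point $z$ onto $\mathcal K_g$ has $|t-1|\le v(z;\mathcal F)$ and $y\le\|z\|$. Therefore (a) holds with $\varphi=2+h$. However, (c) fails for this weight at the points $u=(g(y),y,0)$, which satisfy $v(u;\mathcal D)\le1$, $\|u\|\le2y$ and $\operatorname{dist}(u,\mathcal D)=g(y)$.

When (1.3) fails, we can say in which directions it fails. Call a unit vector $d$ *$\alpha$-regular* if $\operatorname{dist}(u,\mathcal D)\le c\,v(u;\mathcal D)^{1-\alpha}$ holds, for some $c$, in a neighborhood of $d$. Let $\Sigma_\alpha$ be the set of all other unit vectors. This set does not depend on the shifts $b_i$, and by continuity it is contained in $\mathcal D$.

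**Theorem 2.4** *Suppose that Assumption 3 holds. Let $0\le\alpha<1$, and let $\mathcal C$ be a closed cone, not necessarily convex. If $\mathcal C\cap\Sigma_\alpha=\emptyset$, then the inequality in (1.3) holds on $\mathcal C$ for some $\kappa$. If $(\operatorname{int}\mathcal C)\cap\Sigma_\alpha\ne\emptyset$, then it holds on $\mathcal C$ for no $\kappa$.*

**Proof.** Suppose that $\mathcal C\cap\Sigma_\alpha=\emptyset$ and that $z_k\in\mathcal C$ violates (1.3) with $\kappa=k$, for $k=1,2,\dots$. By Theorem 2.3(i), $\|z_k\|\to\infty$. We may assume that $z_k/\|z_k\|\to d\in\mathcal C$.

Let $u_k$ correspond to $z_k$ as in Lemma 2.3. Then $u_k/\|u_k\|\to d$. Since $d$ is $\alpha$-regular, for large $k$ we have

$$\operatorname{dist}(u_k,\mathcal D)\le c\,\|u_k\|^\alpha v(u_k;\mathcal D)^{1-\alpha}\le c\,\|z_k-s\|^\alpha.$$

By (2.2) this contradicts the choice of $z_k$.

For the second assertion, suppose that (1.3) holds on $\mathcal C$. Let $d\in\mathcal D$ be a unit vector with $B(d,2\eta)\subseteq\mathcal C$, where $0<\eta\le1$. We show that $d$ is $\alpha$-regular.

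For $u\notin\mathcal D$ close enough to $d$, we have $\|u-d\|\le\eta$, and $t_0=v(u;\mathcal D)$ satisfies $t_0(1+\|s\|)\le\eta$. Apply Lemma 2.4 with $\varepsilon=1$. Then $t_jz_j=u_j+t_js\in B(d,2\eta)$. Hence $z_j\in\mathcal C$ and $1+\|z_j\|\le4/t_j$. By (2.3),

$$\operatorname{dist}(u,\mathcal D)\le4^\alpha\kappa\sum_{j\ge0}t_j^{1-\alpha}=c\,v(u;\mathcal D)^{1-\alpha}.\qquad\square$$

Zhang [17, Theorem 2.6] obtained a Lipschitzian bound on the cone of points whose projections onto $\mathcal L$ make an angle of at least $\pi/2+\theta$ with $\mathcal D$, for fixed $\theta>0$. By Theorem 2.4 it suffices to remove an arbitrarily thin conic neighborhood of $\Sigma_0$.

In the remainder of this section we drop Slater's condition.

**Theorem 2.5** *For arbitrary closed convex cones, $\mathcal F$ has a global Lipschitzian error bound if and only if both $\mathcal D$ and $\hat{\mathcal F}$ have one.*

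**Proof.** Sufficiency follows from Lemma 2.2 and Theorem 2.1. Conversely, assume (1.2). The bound for $\mathcal D$ follows from the implication from (a) to (c) in Theorem 2.1, and homogeneity. For $t>0$,

$$\operatorname{dist}((x,t),\hat{\mathcal F})\le t\operatorname{dist}(x/t,\mathcal F)\le\kappa\sum_i\operatorname{dist}(x-tb_i,\mathcal K_i)\le\kappa\sum_i(1+\|b_i\|)\operatorname{dist}((x,t),\hat{\mathcal K}_i).$$

The resulting bound extends to $t=0$ by continuity. If $t<0$, first move to $(x,0)$. This step has length $|t|\le v((x,t);\hat{\mathcal F})$ and increases the violation by at most $m|t|$. □

A cone $\mathcal K$ is *amenable* [7] if for each face $\mathcal E$ there is $c$ such that $\operatorname{dist}(x,\mathcal E)\le c\operatorname{dist}(x,\mathcal K)$ for all $x\in\operatorname{span}\mathcal E$. Symmetric cones are amenable [7], and so are all hyperbolicity cones [8]. For the set (1.1), choose $s\in\operatorname{ri}\mathcal F$ and $d\in\operatorname{ri}\mathcal D$, and consider the conditions

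$$\mathcal L\cap T_{\mathcal K}(s)=\operatorname{span}(\mathcal F-s), \tag{2.7}$$

$$\mathcal L\cap T_{\mathcal K}(d)=\operatorname{span}\mathcal D. \tag{2.8}$$

In both, the inclusion $\supseteq$ is automatic.

**Theorem 2.6** *Let $\mathcal F$ be given by (1.1) with $\mathcal K$ amenable.*

*(i) For an admissible weight, statement (a) of Theorem 2.1 holds if and only if both (2.7) and statement (c) hold.*

*(ii) The bound (1.2) holds if and only if (2.7) and (2.8) hold.*

*Conversely, a closed convex cone for which (ii) is true for all feasible choices of $b$ and $\mathcal L$ is amenable.*

**Proof.** Write $\mathcal M=\operatorname{span}(\mathcal F-s)$ and $T=T_{\mathcal K}(s)$. If (a) holds and $u\in\mathcal L\cap T$, then

$$t\operatorname{dist}(u,\mathcal M)\le\operatorname{dist}(s+tu,\mathcal F)=o(t).$$

So $u\in\mathcal M$, and (2.7) is necessary for (a).

We next show that (2.7) implies Assumption 3. Let $\mathcal E$ be the smallest face of $\mathcal K$ containing $s$. Then $s\in\operatorname{ri}\mathcal E$ and $\mathcal F\subseteq\mathcal E$. Hence $s+\mathcal M\subseteq\operatorname{span}\mathcal E$ and $\mathcal F=(s+\mathcal M)\cap\mathcal E$. This new description of $\mathcal F$ satisfies Assumption 2 and has the same recession cone. By Lemma 2.2 it is enough to prove

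$$\operatorname{dist}(z,s+\mathcal M)+\operatorname{dist}(z,\mathcal E)\le c\,v,\qquad v=v(z;\mathcal F), \tag{2.9}$$

where $v$ refers to the original description.

Write the projection of $z$ onto $b+\mathcal L$ as $s+u'+u''$, with $u'\in\mathcal M$ and $u''\in\mathcal L\cap\mathcal M^\perp$. Since $\mathcal K-s\subseteq T$ and $T+\mathcal M=T$, we have $\operatorname{dist}(u'',T)\le v$. By (2.7) the subspace $\mathcal L\cap\mathcal M^\perp$ meets $T$ only at $0$. Compactness of its unit sphere gives $\|u''\|\le cv$.

Thus $z'=s+u'$ is within $cv$ of $z$. Amenability gives $\operatorname{dist}(z',\mathcal E)\le c\operatorname{dist}(z',\mathcal K)\le cv$. This proves (2.9), and (i) follows from Theorem 2.1.

Now apply both steps to $\mathcal D$ in place of $\mathcal F$. The first shows that (2.8) is necessary for $H(\mathcal D)<\infty$. The second shows that (2.8) implies $\operatorname{dist}(u,\mathcal D)\le c\,(1+\operatorname{dist}(u,\mathcal D))\,v(u;\mathcal D)$. Replacing $u$ by $\tau u$ and letting $\tau\downarrow0$ gives $H(\mathcal D)<\infty$. Together with (i), this proves (ii).

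For the converse, let $\mathcal E$ be any face and take $b=0$, $\mathcal L=\operatorname{span}\mathcal E$. Then $\mathcal F=\mathcal D=\mathcal E$, and (2.7) and (2.8) hold trivially. The bound (1.2), restricted to $\mathcal L$, is the amenability inequality for $\mathcal E$. □

Condition (2.8) is the criterion introduced by Pataki [12] in his study of the closedness of $\mathcal K^*+\mathcal L^\perp$, where $\mathcal K^*$ is the dual cone.

For general cones, even Lipschitzian bounds near every feasible point cannot replace Slater's condition in Theorem 2.1. Given positive numbers $a_k$, let

$$\mathcal K=\{(x,y,t,w)\in\mathbb R^4_+\mid x/k+ky-2t+a_kw\ge0,\ k=1,2,\dots\},\qquad b+\mathcal L=\{t=1,\ w=0\}.$$

Here $\mathcal D=\mathcal L\cap\mathbb R^4_+$ and $\mathcal K\subseteq\mathbb R^4_+$, so $H(\mathcal D)<\infty$. Every feasible point has $y>0$. Near such a point $\mathcal K$ therefore coincides with a polyhedron, and Hoffman's bound applies locally.

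On the other hand, for small $\tau>0$ the point $z=(k,1/k-\tau,1,0)$ violates only the $k$th inequality. It satisfies $\operatorname{dist}(z,\mathcal F)\ge\tau/\sqrt2$ and $v(z;\mathcal F)\le k\tau/a_k$. Hence $\kappa(k+2)\ge a_k/(k\sqrt2)$, which can be made to grow as fast as we please.

## 3 Linear matrix inequalities and the degree of singularity

In this section $\mathcal F$ is given by (1.1), where $\mathcal K$ is the cone of positive semidefinite matrices of order $n\ge2$ and $b+\mathcal L$ contains a positive definite matrix. By Theorem 2.3, $1+\kappa(R)$ has exact order $R^{\alpha(\mathcal L)}$. The number $\alpha(\mathcal L)$ is the least exponent in both (1.3) and (1.4). Every subspace $\mathcal L$ occurs in this setting, since one may take $b=I$.

Let $\delta(\mathcal L)$ be the degree of singularity of the homogeneous system $\mathcal L\cap\mathcal K$. This is the least number of facial reduction steps needed to reach the smallest face containing $\mathcal D$, with the convention $\delta(\mathcal L)=0$ if $\mathcal D=\{0\}$. The following result is due to Sturm [16].

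**Lemma 3.1** *We have $\delta(\mathcal L)\le n-1$, and there is $c$ such that $\operatorname{dist}(U,\mathcal D)\le c\,v(U;\mathcal D)^{2^{-\delta(\mathcal L)}}$ whenever $\|U\|\le1$.*

**Theorem 3.1** *For strictly feasible LMIs the following statements hold.*

*(i) $\alpha(\mathcal L)\le1-2^{-\delta(\mathcal L)}$. In particular, there is $\kappa$ such that*

$$\operatorname{dist}(Z,\mathcal F)\le\kappa\,(1+\|Z\|)^{1-2^{1-n}}\,v(Z;\mathcal F)\quad\text{for all }Z.$$

*(ii) For every $n\ge2$ there is $\mathcal L$ with $\alpha(\mathcal L)=1-2^{1-n}$.*

*(iii) If (2.8) holds, then $\alpha(\mathcal L)=0$. Otherwise $\alpha(\mathcal L)\ge1/2$.*

*(iv) As $n$ and $\mathcal L$ vary, the values of $\alpha(\mathcal L)$ are exactly $0$ and the rational numbers in $[1/2,1)$.*

**Proof.** (i) By homogeneity, Lemma 3.1 is (1.4) with $\alpha=1-2^{-\delta(\mathcal L)}$. Apply Theorem 2.1.

(ii) We use repeated squaring, as in Sturm's example [16]. Let $\mathcal L$ consist of the symmetric matrices $U(x)$, $x\in\mathbb R^n$, with

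$$U_{1j}=U_{j1}=x_j\quad(1\le j\le n),\qquad U_{jj}=x_{j+1}\quad(2\le j\le n-1),$$

and all other entries zero. If $U(x)\succeq0$, then $U_{nn}=0$ forces successively $x_n=\dots=x_2=0$. So $\mathcal D$ is a ray.

Take $x_1=n$ and $x_j=\tau^{2^{j-2}}$ for $j\ge2$, where $0<\tau<1$. After $x_n^2$ is added to the $(n,n)$ entry, the Schur complement of the trailing diagonal block equals $n-(n-1)>0$. Hence $v(U(x);\mathcal D)\le\tau^{2^{n-1}}$, while $\operatorname{dist}(U(x),\mathcal D)\ge\tau$. Letting $\tau\downarrow0$ in (1.4) gives $1-\alpha(\mathcal L)\le2^{1-n}$. Equality follows from (i).

(iii) The first assertion was obtained in the proof of Theorem 2.6, where (2.8) was shown to imply $H(\mathcal D)<\infty$. If (2.8) fails, take $X\in\operatorname{ri}\mathcal D$ and $U\in\mathcal L\cap T_{\mathcal K}(X)$ with $U\notin\operatorname{span}\mathcal D$.

In a suitable orthonormal basis $X=\operatorname{diag}(X_1,0)$ with $X_1\succ0$, and the trailing block of $U$ is positive semidefinite. Taking a Schur complement shows that $X+tU+ct^2I\succeq0$ for a suitable $c$ and all small $t>0$. Thus

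$$v(X+tU;\mathcal D)=O(t^2),\qquad\operatorname{dist}(X+tU,\mathcal D)\ge t\operatorname{dist}(U,\operatorname{span}\mathcal D).$$

So (1.4) requires $2(1-\alpha)\le1$.

(iv) By (iii) and Theorem 2.3 no other values occur. The value $0$ is attained by $\mathcal L=\{0\}$. Let $P,Q$ be positive integers with $2P\le Q$. We construct $\mathcal L$ with $\alpha(\mathcal L)=1-P/Q$.

Take variables $y,x_P,\dots,x_{Q-1}$ and put $x_Q=0$. Let $\mathcal L$ consist of the block diagonal matrices with blocks

$$\begin{pmatrix}y&x_P\\x_P&x_{2P}\end{pmatrix},\qquad\begin{pmatrix}x_{j-1}&x_j\\x_j&x_{j+1}\end{pmatrix}\quad(P<j<Q).$$

Suppose that $U\in\mathcal L$, $\|U\|\le1$ and $U+\varepsilon I\succeq0$, where $0<\varepsilon\le1$. Put $w_j=|x_j|+\varepsilon$. The determinants of the blocks give

$$w_P^2\le6w_{2P},\qquad w_j^2\le4w_{j-1}w_{j+1}\quad(P<j<Q).$$

Therefore the numbers $l_j=\log(w_j/\varepsilon^{j/Q})$ satisfy

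$$l_Q=0,\qquad2l_P\le l_{2P}+2,\qquad2l_j\le l_{j-1}+l_{j+1}+2\quad(P<j<Q).$$

The last inequalities say that $l_j+j^2$ is a convex sequence. Hence $l_j\le\max(l_P,0)+Q^2$ for all $j$. Using this for $j=2P$ gives $l_P\le Q^2+2$.

So all $l_j$ are bounded above by a constant, and $|x_j|\le c\,\varepsilon^{P/Q}$. Also $y\ge-\varepsilon$. It follows that $\mathcal D$ is the ray $\{x=0,\ y\ge0\}$ and that $\operatorname{dist}(U,\mathcal D)\le c\operatorname{dist}(U,\mathcal K)^{P/Q}$ on the unit ball of $\mathcal L$. Projection onto $\mathcal L$ and homogeneity give (1.4) with $\alpha=1-P/Q$.

For the reverse inequality take $y=1$ and $x_j=\varepsilon^{j/Q}$ for $P\le j<Q$. All blocks become positive semidefinite when $x_Q=0$ is replaced by $\varepsilon$. Thus the violation is $O(\varepsilon)$, while the distance to $\mathcal D$ is at least $\varepsilon^{P/Q}$. No smaller $\alpha$ is possible. □

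Sturm's theorem describes degenerate systems on bounded sets. Theorem 3.1 shows that the same invariant, computed for the recession system, controls strictly feasible systems at infinity. In a similar spirit, Pataki and Touzov [13] related a degree of singularity to the size of the solutions of strictly feasible LMIs.

## 4 Conclusions

Under Slater's condition, a conic system has a global Lipschitzian error bound exactly when its recession system has one. More generally, for every admissible weight the weighted bound is equivalent to a condition on the recession system. The error bound constant then always grows sublinearly with the norm. For semialgebraic cones it grows like a rational power that does not depend on the right-hand side, and for LMIs we have found all such powers. Without Slater's condition, the unweighted bound is characterized for all closed convex cones, and the admissibly weighted bounds for amenable cones.

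Two cases remain outside these results. One is that of non-admissible weights such as $R/\log^2R$. The other is that of weighted bounds for non-amenable cones when Assumption 3 fails. The examples in Section 2 show that the recession criterion of Theorem 2.1 does not extend to either case.
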